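\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Limits of Outer Approximations from Branch-and-Bound Trees]{Limits of Network and Totally Unimodular Outer Approximations from Branch-and-Bound Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A branch-and-bound tree and the dual bounds of its leaves define a disjunctive outer approximation of a mixed-binary program. Roland et al.\ relax it to sets that are separated by one flow computation, and ask whether stronger relaxations can be separated combinatorially. We prove unconditional lower bounds for all relaxations given by a fixed network or a fixed totally unimodular matrix, with $r$ arbitrary side constraints and right-hand sides that are affine in the point to be separated. Throughout, the objective is a free continuous variable and the leaf bounds are zero or one.

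First, we give an explicit tree with $O(k^4)$ nodes such that every network relaxation of size~$m$ yields a bound of at most~$\delta$ at some point where the disjunctive bound is at least $1-\delta$, with $\delta=O(\sqrt{r+1}\,k^{-1/4}\log^3 m)$. Second, there is a tree with $n$ binary variables and $O(n^2)$ nodes such that every totally unimodular relaxation of size~$m$ overestimates the width of the optimal face, in some direction, by a factor $\Omega(\sqrt{n/(r+1)}/\log^3 m)$. A factor $O(\sqrt{n\log n})$ is always attainable with size $O(n\log n)$. As a consequence, there is a polytope with $O(n)$ facets that affine images of totally unimodular polyhedra with $m\ge n$ constraints approximate only within a factor $\Omega(\sqrt n/\log^3 m)$.
\end{abstract}

\keywords{Branch-and-bound, disjunctive programming, network flows, total unimodularity, extended formulations}

\maketitle

\section{Introduction}

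Branch-and-bound (BB), which goes back to Land and Doig~\cite{LD}, returns a tree along with a solution. Each leaf of this tree states that the objective is at least a known value once certain variables are fixed. The convex hull of these statements is an outer approximation of the feasible region, and it remains valid after a restart or a change of objective.

Roland, Sugishita, Forel, Emine, Fukasawa, and Vidal~\cite{Roland} study this hull, which they denote by~$O_1$. They separate over it with a general linear program. They then introduce weaker sets $O_2$ and~$O_3$, for which one flow computation suffices, and show that all inclusions can be strict. They also observe that $O_2$ improves when arcs that branch on the same variable share their capacity, although the flow structure is then lost. They leave open whether such stronger relaxations admit combinatorial separation.

The networks of~\cite{Roland} are copies of the tree, so one may hope that a larger and better designed network recovers most of~$O_1$. This paper shows that, in the worst case, no network of moderate size recovers any constant fraction of the bound. It also determines, up to logarithmic factors, how well the optimal face of~$O_1$ can be approximated by totally unimodular (TU) systems of polynomial size.

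\subsection{Contributions.}
We consider trees whose leaf bounds are zero or one, for programs whose objective is a free continuous variable. An approximation may depend on the tree in any way. Its matrix is fixed, its right-hand sides are affine in the point to be separated, and it may have $r$ arbitrary side constraints.

\begin{enumerate}
\item We construct a tree with $O(k^4)$ nodes on which every network approximation of size $\exp(o(k^{1/12}))$ with $O(1)$ side constraints loses almost all of the dual bound. At some point it gives the bound~$o(1)$, while $O_1$ gives $1-o(1)$ (Theorem~\ref{thm:network}).

\item For $n$ binary variables, we show that the best worst-case factor within which TU approximations of polynomial size, with $O(1)$ side constraints, approximate the optimal face of~$O_1$ is $\sqrt n$ up to polylogarithmic factors (Theorem~\ref{thm:tu}). This is essentially the guarantee of a single ellipsoid.

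\item We deduce a separation between linear programming and TU linear programming. A polytope in~$\R^n$ with $O(n)$ facets is approximated only within $\Omega(\sqrt n/\log^3 m)$ by affine images of TU polyhedra with $m\ge n$ constraints (Corollary~\ref{cor:polar}).
\end{enumerate}

In our setting, the relaxation with joint capacities equals~$O_1$. The first two results therefore answer the question of~\cite{Roland} negatively for this relaxation, when separation means one flow problem or one TU program with affine right-hand sides. They do not concern algorithms that process the point nonlinearly or solve an adaptive sequence of subproblems. In particular, the program with joint capacities has a $0/1$ matrix and is solvable in strongly polynomial time~\cite{Tardos}.

\subsection{Relevant literature.}
The closest work is~\cite{Roland}, which builds on disjunctive programming~\cite{Balas} and on strong-branching inequalities~\cite{Kilinc}. For decision diagrams, Castro, Cire, and Beck~\cite{Castro} obtain the convex hull from a capacitated flow model solved as a linear program, and weaker cuts from a maximum flow problem. Deza, Badilla, and Dey~\cite{Deza} reuse BB trees for sensitivity analysis and reoptimization. These works analyze particular constructions, whereas our lower bounds apply to every construction in a class.

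Lower bounds on extension complexity~\cite{FMPTW,Rothvoss} cannot give our results, because $O_1$ has a compact linear formulation. Fiorini and Pashkovich~\cite{FP} prove exponential lower bounds for uncapacitated flow-based extended formulations. They ask for lower bounds in the capacitated case and, more generally, for separations between modeling tools. Corollary~\ref{cor:polar} covers capacitated flows and approximate formulations, for a polytope with linearly many facets.

Our tools come from three areas. We use the routing theorems of R\"acke~\cite{R02,R08} and the tree embeddings of Fakcharoenphol, Rao, and Talwar~\cite{FRT}. We pass from graphs to regular matroids with Seymour's decomposition~\cite{Seymour}, as is done for other properties in~\cite{DK,GTV,Knauer}. Finally, the polytope of Section~\ref{sec:tu} is a random polytope in the style of Gluskin~\cite{Gluskin}, and Lemma~\ref{lem:signs} is a standard embedding of $\ell_2$ into~$\ell_1$~\cite{FLM,Kashin}. The use of a random direction in that section follows the classical proof that a ball is poorly approximated by polytopes with few facets.

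\subsection{Outline.}
Section~\ref{sec:model} defines the two classes of approximations. Section~\ref{sec:network} treats networks, and Section~\ref{sec:tu} treats TU systems. Section~\ref{sec:conclusion} concludes. The appendix proves Lemma~\ref{lem:generators} on regular matroids.

\section{Network and Totally Unimodular Approximations}
\label{sec:model}

In this section, we first describe~$O_1$ and relate it to joint capacities. We then define the approximations under study, and we state the routing results that the proofs use.

\subsection{Notation and Assumptions}
We minimize a free continuous variable~$\tau$ in a program with binary variables $x\in\{0,1\}^n$, where $n\ge2$. A BB tree is a full binary tree that branches on these variables, at most once on each variable along a path. Its set of leaves is~$L$. A leaf~$v$ fixes the variables indexed by~$N^0_v$ to zero and those indexed by~$N^1_v$ to one. It carries a dual bound $l_v\in\{0,1\}$, and at least one leaf has bound zero. Following~\cite{Roland}, we set
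\begin{gather*}
\mathcal A_v=\{(x,\tau)\in[0,1]^n\times\R:\ x_i=0\ (i\in N^0_v),\ x_i=1\ (i\in N^1_v),\ \tau\ge l_v\},\\
O_1=\conv\Big(\bigcup_{v\in L}\mathcal A_v\Big).
\end{gather*}
The bound given by a set $R\subseteq\R^{n+1}$ at~$x$ is $g_R(x)=\inf\{\tau:(x,\tau)\in R\}$. We write $g_1$ for~$g_{O_1}$, so that $0\le g_1\le1$ on the cube. The indicator vector of a set~$S$ is~$\one_S$, and $w(S)=\sum_{i\in S}w_i$. All implicit constants are absolute.

The first statement below is analogous to the description of the convex hull in~\cite{Castro}. The second shows that every tree that we construct comes from a compact program.

\begin{proposition}
\label{prop:joint}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For $x\in[0,1]^n$, the value $g_1(x)$ is the minimum of $\sum_v l_vz_v$ over the probability vectors~$z$ on~$L$ that satisfy the joint capacities of \cite[Remark~4]{Roland},
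\[
\sum_{v:\,i\in N^1_v}z_v\le x_i,\qquad \sum_{v:\,i\in N^0_v}z_v\le1-x_i,\qquad i=1,\dots,n.
\]
\item There is a mixed-binary program with at most $|L|$ constraints, besides the variable bounds, whose convex hull is~$O_1$ and whose linear relaxation has value~$l_v$ at every leaf~$v$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Statement (i).} The set $O_1$ is the union of the Minkowski sums $\sum_vz_v\mathcal A_v$ over all probability vectors~$z$. Such a sum is the product of the displayed intervals for the~$x_i$ and the half-line $\tau\ge\sum_vl_vz_v$.

\emph{Statement (ii).} Take $\tau\ge0$ and, for each leaf with $l_v=1$, the constraint $\tau\ge1-\sum_{i\in N^0_v}x_i-\sum_{i\in N^1_v}(1-x_i)$. These constraints imply $\tau\ge l_v$ under the fixings of any leaf~$v$, and they allow $\tau=l_v$ at every binary point of that leaf.
\end{proof}

\subsection{Definition of the Approximations}
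A \emph{network set} is a set of the form
\begin{equation}
\label{eq:network}
\{x\in\R^d:\ \exists f\ge0,\ \partial f=Bx+b,\ \Gamma f\le Dx+c\},
\end{equation}
where $\partial$ is the node-arc incidence matrix of a digraph, possibly with loops. Its \emph{size} is $d$ plus the number of nodes and arcs. A \emph{TU set} is a set of the form
\begin{equation}
\label{eq:tu}
\{x\in\R^d:\ \exists z,\ Az\le Bx+b,\ \Gamma z\le Dx+c\},
\end{equation}
where $A$ is totally unimodular. Its size is $d$ plus the number of rows of~$A$. In both cases, $B,b,\Gamma,D,c$ are arbitrary real data, and the $r$ rows of~$\Gamma$ are the \emph{side constraints}. A network set of size~$m$ is a TU set of size~$O(m)$. A \emph{network} or \emph{TU approximation} of a tree is such a set in~$\R^{n+1}$ that contains~$O_1$.

Lower and upper arc bounds that are affine in~$x$ can be brought into the form~\eqref{eq:network} by shifting flows and subdividing arcs. A linear inequality in~$x$ can be added as a separate arc, and a bound on the cost of the flow is one side constraint. Hence $O_2$ and~$O_3$ are network approximations with $r=1$ and $r=0$, and they remain so after the original constraints or other valid cuts are added. The closure of the star tree inequalities contains~$O_2$~\cite{Roland}, so it inherits the lower bounds for~$O_2$.

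\subsection{Routing in Graphs}
For arc weights~$\omega$ and a node set~$W$, let $\omega[W]$ be the total weight of the arcs with exactly one end in~$W$. In the following theorem, flows may have either sign.

\begin{theorem}[R\"acke~\cite{R02,R08}; Fakcharoenphol, Rao, and Talwar~\cite{FRT}]
\label{thm:routing}
Consider a digraph with at most $m$ nodes, $m\ge2$, and positive arc weights~$\omega$.
\begin{enumerate}[label=(\roman*)]
\item There is a linear map~$\Psi$ on $\im\partial$ with $\partial\Psi=\mathrm{id}$ such that, for every arc~$\alpha$, $\sum_\beta\omega_\beta|(\Psi\partial\one_\beta)_\alpha|\le O(\log m)\,\omega_\alpha$.
\item There is a linear map~$\Psi'$ on $\im\partial$ with $\partial\Psi'=\mathrm{id}$ such that, for every arc~$\beta$, $\sum_\alpha\omega_\alpha|(\Psi'\partial\one_\beta)_\alpha|\le O(\log m)\,\omega_\beta$.
\item There is a laminar family~$\cW$ of node sets, with each node in $O(\log m)$ members, that has the following property. If $d\in\im\partial$ and $|d(W)|\le\omega[W]$ for all $W\in\cW$, then $d=\partial f$ for some~$f$ with $|f|\le O(\log^3m)\,\omega$.
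\end{enumerate}
\end{theorem}

Statement~(i) is the oblivious routing of~\cite{R08}, which is linear because it averages routings along trees. Statement~(ii) averages routings along the trees of~\cite{FRT}, with tree edges replaced by shortest paths. Statement~(iii) is the hierarchical decomposition of~\cite{R02}. Applying~(i) to the flow given by~(iii), we obtain $\kappa=O(\log^4m)$, with $\kappa\ge1$, such that for $d\in\im\partial$,
\begin{equation}
\label{eq:route}
|d(W)|\le\omega[W]\ \text{ for all }W\in\cW\quad\Longrightarrow\quad|\Psi d|\le\kappa\,\omega.
\end{equation}

\section{A Lower Bound for Network Approximations}
\label{sec:network}

This section proves our first main result. We define a tree for which $1-g_1$ is bounded by a three-dimensional matching problem. A network approximation must contain a flow for each triple. We cut these flows into segments and give each segment to a point of the triple whose capacity it does not compete for. A random selection of the segments is then almost a flow, and a small repair yields a point that the network accepts although it is far from~$O_1$.

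\subsection{Definition of the Tree}
Let $k\ge2$, and let $U$ be the union of three disjoint sets of $k$ \emph{points} each. Let $T$ be the set of the $k^3$ \emph{triples} with one point from each of them, and let $I=U\cup T$. For $e\in T$, the set $\bar e\subseteq I$ consists of $e$ itself and its three points. We use binary variables $x_{i,j}$ for $i\in I$ and $j\in\{1,\dots,k\}$, so that $n=k^4+3k^2$.

The tree~$G_k$ branches on the variables $x_{e,j}$, $e\in T$, in a fixed order, and always continues in the zero branch. In the branch $x_{e,j}=1$, it branches successively on the three variables $x_{a,j}$, $a\in e$, and stops as soon as one of them is zero. The leaf at which all three equal one has bound zero. All other leaves have bound one. The tree has $8k^4+1$ nodes.

For $w\in\R^I$, let $x(w)$ be the point with $x_{i,j}=w_i/k$. A \emph{cover} is a subset of~$I$ that meets every~$\bar e$.

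\begin{lemma}
\label{lem:points}
The points $(x(\one_{\bar e}),0)$, $e\in T$, and $(x(k\one_i),1)$, $i\in I$, belong to~$O_1$. Moreover, $g_1(x(w))\ge1-w(J)$ for every cover~$J$ and every $w\in[0,k]^I$.
\end{lemma}

\begin{proof}
For fixed~$j$, the binary point whose ones are the $x_{i,j}$, $i\in\bar e$, reaches a leaf with bound zero. Averaging over~$j$ gives the first family. The second family lies in $[0,1]^n\times\{1\}\subseteq O_1$. Finally, the inequality $\tau+\sum_{i\in J}\sum_jx_{i,j}\ge1$ holds on every~$\mathcal A_v$.
\end{proof}

\subsection{Splitting the Flows}
Let $R$ be a network approximation of~$G_k$ of size~$m$ with $r\le m$ side constraints. We turn these constraints into equations by adding $r$ loops as slack variables. We say that $f$ \emph{solves} $(w,\tau,\sigma)$ if
\[
\partial f=B\,(x(w),\tau)+\sigma b,\qquad \Gamma f=D\,(x(w),\tau)+\sigma c.
\]
This relation is linear. If it holds with $f\ge0$ and $\sigma>0$, then $(x(w),\tau)/\sigma\in R$.

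By Lemma~\ref{lem:points}, there are vectors $f_e\ge0$ that solve $(\one_{\bar e},0,1)$ and vectors $q_i\ge0$ that solve $(\one_i,1/k,1/k)$. We define
\[
\bar f=\frac1{k^3}\sum_{e\in T}f_e,\qquad \bar q=\frac1{k^3}\sum_{e\in T}\sum_{i\in\bar e}q_i,\qquad F=\bar f+\bar q.
\]
All $f_e$ and $q_i$ vanish on the arcs where $F$ vanishes. We put zero flow on these arcs and delete them. Let $\Psi$, $\cW$, and~$\kappa$ be as in~\eqref{eq:route} for the weights~$F$, and let $h=O(\log m)$, $h\ge1$, bound the number of members of~$\cW$ that contain a node.

Fix $p\in(0,1)$. For $C\subseteq U$, let $T_C$ be the set of triples that meet~$C$, and let
\[
Q_C=\frac7k\sum_{a\in U}q_a+\frac1{pk^3}\sum_{e\in T_C}q_e.
\]

\begin{lemma}
\label{lem:split}
There are arc vectors $H_a$, $a\in U$, with $\sum_aH_a=0$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $W\in\cW$,
\[
\sum_{a\in U}|(\partial H_a)(W)|\le6F[W],\qquad \max_{a\in U}|(\partial H_a)(W)|\le\frac{6h}{pk}F[W].
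\]
\item For every arc~$\alpha$, there are probability vectors $s^\alpha$ and~$t^\alpha$ on~$U$, with entries at most~$1/k$, such that every $C\subseteq U$ with $|C|\le6pk$ satisfies
\[
\frac1p\sum_{a\in C}H_a(\alpha)\ge\frac{s^\alpha(C)}p\,\bar q(\alpha)-\frac{t^\alpha(C)}p\,\bar f(\alpha)-Q_C(\alpha).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the vectors in three steps, and then verify the two statements.

\emph{Step 1: circulations.} The vector $f_e-\sum_{i\in\bar e}q_i$ solves $(0,-4/k,1-4/k)$ for every~$e$, and its average is $\bar f-\bar q$. Hence
\[
Z_e=f_e+\bar q-\bar f-q_e-\sum_{a\in e}q_a
\]
satisfies $\partial Z_e=0$ and $\sum_eZ_e=0$. We make one copy of every arc for each of the seven terms of~$Z_e$, and we reverse the copies of the terms with a minus sign. In this multigraph, $Z_e$ is a nonnegative circulation. We decompose it into weighted directed cycles.

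\emph{Step 2: dominant points.} For $W\in\cW$, let $Z_e[W]$ be the total flow on the copies with exactly one end in~$W$, and let $F_a[W]=k^{-3}\sum_{e\ni a}Z_e[W]$. The average of $Z_e[W]$ over~$e$ is $2F[W]$, so that
\begin{equation}
\label{eq:total}
\sum_{a\in U}F_a[W]=6F[W].
\end{equation}
We say that $a$ \emph{dominates}~$W$ if $F_a[W]>6hF[W]/(pk)$. At most $pk/h$ points dominate a given set. For a node~$u$, let $\Delta(u)$ be the set of points that dominate some member of~$\cW$ containing~$u$. Then $|\Delta(u)|\le pk$.

\emph{Step 3: owners.} Consider a cycle of~$Z_e$. Let one of its arcs be a copy for the term~$q_a$, $a\in e$, and let this copy start at the node~$u$. We \emph{mark} it with the label~$a$ if neither of the other two points of~$e$ lies in~$\Delta(u)$. We cut the cycle at the start of every marked arc. Each resulting segment begins with a marked arc and ends where the next marked arc begins. Since $e$ has three points, one of them differs from the labels of both of these arcs. We make it the \emph{owner} of the segment. A cycle without marks is owned entirely by an arbitrary point of~$e$. The construction ensures two properties:
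\begin{enumerate}[label=(\alph*)]
\item A marked arc is not owned by its label.
\item A segment owned by~$a$ does not start or end at a node~$u$ with $a\in\Delta(u)$.
\end{enumerate}
Let $H_a$ be $k^{-3}$ times the weighted sum of all segments and unmarked cycles owned by~$a$, read as a signed vector on the original arcs. Then $\sum_aH_a=k^{-3}\sum_eZ_e=0$.

\emph{Statement (i).} We have $|(\partial H_a)(W)|\le F_a[W]$, so the first bound follows from~\eqref{eq:total}. The second bound follows as well if $a$ does not dominate~$W$. If $a$ dominates~$W$, then $a\in\Delta(u)$ for every $u\in W$. By~(b), the vector $\partial H_a$ then vanishes on~$W$.

\emph{Statement (ii).} On the left-hand side, flow owned by~$a$ is multiplied by~$\chi_a/k^3$, where $\chi=\one_C/p$. We bound the contribution of each kind of copy of~$\alpha$.

The copies for the terms~$f_e$ contribute a nonnegative amount. Let $s^\alpha_a$ be the fraction of the flow on the copy for~$\bar q$ that is owned by~$a$, averaged over all~$e$. It is at most~$1/k$, because $a$ lies in $k^2$ triples. These copies contribute $s^\alpha(C)\bar q(\alpha)/p$. The copies for~$\bar f$ define $t^\alpha$ in the same way and contribute $-t^\alpha(C)\bar f(\alpha)/p$. If $\bar q(\alpha)$ or $\bar f(\alpha)$ is zero, we take the uniform vector. The copy for~$q_e$ contributes nothing if $e\notin T_C$, and at least $-q_e(\alpha)/(pk^3)$ otherwise.

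It remains to consider, for a fixed point~$a$, the copies for~$q_a$ in the triples $e=\{a,a',a''\}$. All of them start at the head~$u$ of~$\alpha$. If the copy is marked, then by~(a) its owners have $\chi$-value at most $\chi_{a'}+\chi_{a''}$. Over all triples containing~$a$, these bounds sum to at most $k|C|/p\le6k^2$. The copy is unmarked for at most $k|\Delta(u)|\le pk^2$ triples, and for these we use $\chi\le1/p$. The total contribution is therefore at least $-7q_a(\alpha)/k$.
\end{proof}

\subsection{Loss of the Dual Bound}
We now choose the set~$C$ at random.

\begin{theorem}
\label{thm:network}
There is an absolute constant~$c_1$ with the following property. For every $k\ge2$ and every network approximation~$R$ of~$G_k$ of size~$m$ with $r$ side constraints, some $\bar x\in[0,1]^n$ satisfies
\[
g_R(\bar x)\le\delta\quad\text{and}\quad g_1(\bar x)\ge1-\delta,\qquad\text{where}\quad\delta=c_1\frac{\sqrt{r+1}\,\log^3m}{k^{1/4}}.
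\]
\end{theorem}

\begin{proof}
The claim is trivial if $\delta\ge1$. Otherwise, let $\varepsilon=\delta/100$ and $p=\varepsilon/(r+1)$. For large~$c_1$, we have $r\le k\le m$ and $p\ge k^{-1/2}$. Moreover,
\begin{equation}
\label{eq:param}
\varepsilon^2p^2k=(c_1/100)^4\log^{12}m.
\end{equation}
Let $C$ contain each point of~$U$ independently with probability~$p$, and let $\chi=\one_C/p$. With the vectors of Lemma~\ref{lem:split}, we set
\[
H=\sum_a\chi_aH_a=\sum_a(\chi_a-1)H_a,\qquad H^C=H-\Psi\partial H.
\]
Then $\partial H^C=0$, and $H^C$ is a linear function of $\chi-\one$.

\emph{Step 1: good sets.} We call $C$ \emph{good} if
\begin{itemize}
\item $|C|\le6pk$;
\item $s^\alpha(C)/p\ge1-\varepsilon$ and $t^\alpha(C)/p\le1+\varepsilon$ for every arc~$\alpha$;
\item $|(\partial H)(W)|\le(\varepsilon/\kappa)F[W]$ for every $W\in\cW$.
\end{itemize}
Let $\lambda\in\R^U$ satisfy $\norm\lambda_1\le6$ and $\norm\lambda_\infty\le\eta$. The sum $\sum_a\lambda_a(\chi_a-1)$ has variance at most $6\eta/p$, and its terms are bounded by~$\eta/p$. By Bernstein's inequality, its absolute value exceeds $\gamma\in(0,1]$ with probability at most $2\exp(-\gamma^2p/(13\eta))$. We apply this with $\eta=1/k$ to the first two conditions. For the third condition, Lemma~\ref{lem:split}(i) allows $\eta=6h/(pk)$. There are $O(m)$ conditions in total, and $h\kappa^2=O(\log^9m)$. By~\eqref{eq:param}, for large~$c_1$,
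\begin{equation}
\label{eq:bad}
\Pr[C\text{ is not good}]\le O(m)\exp\Big(-\frac{\varepsilon^2p^2k}{78h\kappa^2}\Big)<\frac p{12}.
\end{equation}

\emph{Step 2: a nonnegative flow.} Let $C$ be good. By~\eqref{eq:route}, we have $|\Psi\partial H|\le\varepsilon(\bar f+\bar q)$. Lemma~\ref{lem:split}(ii) then gives
\begin{equation}
\label{eq:nonneg}
f^C+H^C\ge0,\qquad\text{where}\quad f^C=(1+2\varepsilon)\bar f-(1-2\varepsilon)\bar q+Q_C.
\end{equation}
By linearity, $f^C$ solves $(w^C,\tau^C,1+2\varepsilon+\tau^C)$, where
\[
w^C_a=\frac{7+4\varepsilon}k,\qquad w^C_e=\frac{4\varepsilon+\one_{T_C}(e)/p}{k^3},\qquad \tau^C=\frac1k\Big(17+8\varepsilon+\frac{|T_C|}{pk^3}\Big)
\]
for $a\in U$ and $e\in T$. Since $|T_C|\le k^2|C|\le6pk^3$, we have $0\le\tau^C\le24/k$.

\emph{Step 3: the side constraints.} We claim that zero is a convex combination of the vectors $\Gamma H^C\in\R^r$ with $C$ good. Otherwise, a separating hyperplane gives a linear form~$X$ in $\chi-\one$ that is positive on all good sets. Since $\E X=0$, the Cauchy--Schwarz inequality gives
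\[
(\E|X|)^2=4\big(\E\max\{-X,0\}\big)^2\le4\,\E X^2\,\Pr[C\text{ is not good}].
\]
Expanding the fourth power shows that $\E X^4\le(3/p)(\E X^2)^2$. H\"older's inequality then gives $(\E|X|)^2\ge(\E X^2)^3/\E X^4\ge(p/3)\E X^2$. This contradicts~\eqref{eq:bad}.

By Carath\'eodory's theorem, there are good sets $C_0,\dots,C_r$ and convex multipliers~$\mu_j$ with $\sum_j\mu_j\Gamma H^{C_j}=0$. The vector $\sum_j\mu_j(f^{C_j}+H^{C_j})$ is nonnegative by~\eqref{eq:nonneg}. It solves $(w,\tau,\sigma)$, where $w=\sum_j\mu_jw^{C_j}$, $0\le\tau\le24/k$, and $\sigma\ge1$.

\emph{Step 4: the point.} Let $\bar x=x(w)/\sigma$, which lies in the cube. We have $(\bar x,\tau/\sigma)\in R$, so that $g_R(\bar x)\le24/k\le\delta$. The set $C^*=C_0\cup\dots\cup C_r$ has at most $6\varepsilon k$ points, and $J=C^*\cup(T\setminus T_{C^*})$ is a cover. It satisfies
\[
w(J)\le6\varepsilon(7+4\varepsilon)+4\varepsilon\le\delta.
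\]
Lemma~\ref{lem:points} yields $g_1(\bar x)\ge1-\delta$.
\end{proof}

For instance, a minimum-cost flow model that satisfies $g_R\ge g_1-0.99$ on the cube must have size $\exp(\Omega(k^{1/12}))$, although the exact program of Proposition~\ref{prop:joint} has $O(k^4)$ variables and constraints.

\section{Tight Bounds for Totally Unimodular Approximations}
\label{sec:tu}

This section treats the larger class of TU approximations, and measures their quality on the optimal face. We first define the measure and the tree. We then prove a lower bound and an upper bound, and we collect them in Theorem~\ref{thm:tu}.

\subsection{Definition of the Ratio and of the Tree}
Let $\wid(S,\theta)=\sup_{x,x'\in S}\theta^\top(x-x')$. For $P\subseteq S$, the \emph{ratio} $\rho(S,P)$ is the least $\rho\in[1,\infty]$ such that $\wid(S,\theta)\le\rho\,\wid(P,\theta)$ for all~$\theta$. It is invariant under affine bijections. For an approximation~$R$, we set
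\[
R^0=\{x\in[0,1]^n:(x,0)\in R\}.
\]
Thus $O_1^0$ is the optimal face of~$O_1$. The ratio $\rho(R^0,O_1^0)$ measures by how much $R$ overestimates the range of a second objective over the optimal solutions.

\begin{lemma}
\label{lem:signs}
For $N=256n$, there are $\xi_1,\dots,\xi_N\in\{-1,1\}^n$ such that $\frac1N\sum_j|\theta^\top\xi_j|\ge\frac14\norm\theta_2$ for all $\theta\in\R^n$.
\end{lemma}

\begin{proof}
Choose the $\xi_j$ independently and uniformly. For a unit vector~$\theta$, Khintchine's inequality gives $\E|\theta^\top\xi_1|\ge1/\sqrt3>1/2$. By symmetrization and the contraction principle~\cite[Chapters~4 and~6]{LT},
\[
\E\sup_{\norm\theta_2\le1}\Big|\frac1N\sum_j|\theta^\top\xi_j|-\E|\theta^\top\xi_1|\Big|\le4\,\E\Big\lVert\frac1N\sum_j\xi_j\Big\rVert_2\le4\sqrt{n/N}=\frac14.\qedhere
\]
\end{proof}

We fix such vectors and let $K=\conv\{\pm\xi_1,\dots,\pm\xi_N\}$. The tree~$G'_n$ branches on $x_1,\dots,x_n$ in this order. A node becomes a leaf with bound one as soon as its fixings exclude all the points $(\one\pm\xi_j)/2$. The remaining nodes of depth~$n$ are leaves with bound zero. This tree has $O(n^2)$ nodes, and $O_1^0=(\one+K)/2$.

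\subsection{The Lower Bound}
A TU set may have exponentially many facets. The next lemma, proved in Appendix~\ref{app:proof}, shows that their multipliers are nevertheless signed combinations of polynomially many vectors, with little cancellation.

\begin{lemma}
\label{lem:generators}
Let $A$ be a TU matrix with at most $m$ rows, $m\ge2$, and let $Y=\ker A^\top$. Let $\norm y=\sum_i\omega_i|y_i|$ with $\omega>0$. There is a set $\mathcal G\subseteq Y$ of $m^{O(1)}$ vectors such that every $y\in Y$ can be written as
\[
y=\sum_{g\in\mathcal G}\lambda_g\,g\qquad\text{with}\qquad\sum_{g\in\mathcal G}|\lambda_g|\,\norm g\le O(\log^2m)\,\norm y.
\]
\end{lemma}

We also use the dual form of the Kadec--Snobar theorem~\cite[Section~III.B]{Woj}: in a finite-dimensional normed space, every subspace of codimension at most~$d$ is the range of a projection of norm at most $1+\sqrt d$.

\begin{proposition}
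\label{prop:lower}
There is an absolute constant $c_2>0$ such that every TU set $S\supseteq K$ of size~$m$ with $r$ side constraints satisfies
\[
\rho(S,K)\ge c_2\frac{\sqrt n}{\sqrt{r+1}\,\log^3m}.
\]
\end{proposition}

\begin{proof}
We may assume that $r\le n/2$, since the claim is trivial otherwise. We write all constraints of~\eqref{eq:tu} together as $Mz\le Bx+b$, and we let $Y'=\ker M^\top$. The space $Y=\ker A^\top\times\{0\}$ has codimension at most~$r$ in~$Y'$. By Farkas' lemma, $x\in S$ if and only if $y^\top(Bx+b)\ge0$ for all nonnegative $y\in Y'$.

\emph{Step 1: a norm on the multipliers.} Let $s_j^\pm\ge0$ be the slack vectors of solutions for the points $\pm\xi_j\in S$. For $\eta>0$, we use the weights
\[
\omega=\eta\one+\frac1{2N}\sum_j(s_j^++s_j^-).
\]
Every $y\in Y'$ satisfies $y^\top s_j^\pm=y^\top b\pm y^\top B\xi_j$. Hence $y^\top\omega=y^\top(b+\eta\one)$. Moreover, by Lemma~\ref{lem:signs},
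\begin{equation}
\label{eq:euclid}
\norm{B^\top y}_2\le\frac4N\sum_j|y^\top B\xi_j|=\frac2N\sum_j|y^\top(s_j^+-s_j^-)|\le4\norm y.
\end{equation}

\emph{Step 2: a random direction.} Let $\Pi$ be a projection of~$Y'$ onto~$Y$ of norm at most $1+\sqrt r$. Let $\mathcal G$ be given by Lemma~\ref{lem:generators}, and let $q=O(\log^2m)$ be the factor in that lemma. The orthogonal complement of $B^\top(\ker\Pi)$ has dimension at least~$n/2$. A uniformly random unit vector~$\theta$ in this space satisfies $|\theta^\top v|\le\gamma\norm v_2$ for a fixed~$v$, except with probability at most $2\exp(-n\gamma^2/4)$~\cite[Lemma~2.2]{Ball}. For some $\gamma=O(\sqrt{\log m/n})$, a union bound and~\eqref{eq:euclid} thus give a vector~$\theta$ with
\[
|\theta^\top\xi_j|\le\gamma\sqrt n\quad(1\le j\le N),\qquad |\theta^\top B^\top g|\le4\gamma\norm g\quad(g\in\mathcal G).
\]
Let $t=1/(4\gamma q(1+\sqrt r))$. For $y\in Y'$, we expand $\Pi y$ in~$\mathcal G$ and obtain
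\[
t\,|y^\top B\theta|=t\,|\theta^\top B^\top\Pi y|\le4t\gamma q\,\norm{\Pi y}\le\norm y.
\]

\emph{Step 3: the widths.} If $y\in Y'$ is nonnegative, then $\norm y=y^\top(b+\eta\one)$. The numbers $\gamma$ and~$t$ do not depend on~$\eta$. We let $\eta$ tend to zero and pass to a limit point of the unit vectors~$\theta$. This limit satisfies $t|y^\top B\theta|\le y^\top b$ for all nonnegative $y\in Y'$, so that $\pm t\theta\in S$. It also satisfies $\wid(K,\theta)\le2\gamma\sqrt n$. Therefore $\rho(S,K)\ge t/(\gamma\sqrt n)$, which is the claimed bound.
\end{proof}

\subsection{The Upper Bound}
The following construction imitates the John ellipsoid with a TU system.

\begin{proposition}
\label{prop:upper}
Every nonempty polytope $P\subseteq\R^n$ is contained in a TU set~$S$ of size $O(n\log n)$, without side constraints, such that $\rho(S,P)=O(\sqrt{n\log n})$.
\end{proposition}

\begin{proof}
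Let $d=\dim P$, which we may assume to be positive, and let $\mathbb B$ be the Euclidean unit ball of~$\R^d$. By John's theorem~\cite{Ball}, there is an injective linear map~$\Theta$ with $\Theta\mathbb B/\sqrt d\subseteq P-P\subseteq\Theta\mathbb B$. Let $\ell=\max\{1,\lceil\log_2\sqrt d\rceil\}$. Let $\mathbb B'$ be the set of the $v\in\R^d$ for which there is a vector~$z$ with
\[
z_{ij}\ge0,\qquad z_{ij}\ge\pm v_i-2^{-j},\qquad\sum_{i=1}^dz_{ij}\le2^{j-2},\qquad 1\le i\le d,\ 1\le j\le\ell.
\]
The matrix of~$z$ consists of signed unit rows and of all-ones rows with disjoint supports, so it is TU.

Since $|v_i|-2^{-j}\le2^{j-2}v_i^2$, we have $\mathbb B\subseteq\mathbb B'$. Conversely, let $v\in\mathbb B'$. The constraints for $j=1$ give $|v_i|\le1$. For each~$j$, at most $4^{j-1}$ coordinates satisfy $2^{1-j}<|v_i|\le2^{2-j}$, and they contribute at most~$4$ to~$\norm v_2^2$. The coordinates with $|v_i|\le2^{1-\ell}$ also contribute at most~$4$. Hence $\mathbb B'\subseteq2\sqrt{\ell+1}\,\mathbb B$.

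For $x_0\in P$, the set $S=x_0+\Theta\mathbb B'$ contains~$P$ and satisfies $\rho(S,P)\le4\sqrt{(\ell+1)d}$. It has the form~\eqref{eq:tu}, because $v$ is an affine function of~$x$ on the affine hull of~$P$, and the equations of this hull only add zero rows to~$A$.
\end{proof}

\begin{theorem}
\label{thm:tu}
Under the assumptions of Section~\ref{sec:model}, the following statements hold for every $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Every TU approximation~$R$ of the tree~$G'_n$ of size~$m$ with $r$ side constraints satisfies $\rho(R^0,O_1^0)=\Omega\big(\sqrt{n/(r+1)}/\log^3m\big)$.
\item Every tree on $n$ binary variables has a TU approximation~$R$ of size $O(n\log n)$, without side constraints, with $\rho(R^0,O_1^0)=O(\sqrt{n\log n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement (i).} The set $2R^0-\one$ is a TU set of size~$O(m)$ with $r$ side constraints, and it contains~$K$. Proposition~\ref{prop:lower} applies.

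\emph{Statement (ii).} Take the system of Proposition~\ref{prop:upper} for $P=O_1^0$, and add $\mu\tau$ to the right-hand side of every row of $Az\le Bx+b$. For large~$\mu$, the resulting convex set~$R$ contains $P\times[0,\infty)$ and $[0,1]^n\times[1,\infty)$, and hence~$O_1$. Moreover, $R^0\subseteq S$.
\end{proof}

By polarity, the lower bound also limits the use of total unimodularity for optimization. Let $K^\circ=\{\theta\in\R^n:|\theta^\top\xi_j|\le1,\ 1\le j\le N\}$. This polytope has at most $512n$ facets.

\begin{corollary}
\label{cor:polar}
Let $A$ be a TU matrix with at most $m$ rows, $m\ge n$, and let $b$ be real. If an affine image~$Q$ of $\{z:Az\le b\}$ satisfies $K^\circ\subseteq Q\subseteq\rho K^\circ$, then $\rho=\Omega(\sqrt n/\log^3m)$.
\end{corollary}

\begin{proof}
Write $Q=\{\Theta z+\theta_0:Az\le b\}$. Since $Q$ is bounded, we have $\ker A\subseteq\ker\Theta$. We may therefore keep only a basis of the columns of~$A$, so that $A$ has at most $m$ columns. Let $S=\{x:\theta^\top x\le\rho\text{ for all }\theta\in Q\}$. Then $K\subseteq S\subseteq\rho K$. By linear programming duality,
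\[
S=\{x:\ \exists y\ge0,\ A^\top y=\Theta^\top x,\ b^\top y\le\rho-\theta_0^\top x\}.
\]
This is a TU set of size~$O(m)$ with one side constraint, so Proposition~\ref{prop:lower} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper showed that the gap between the disjunctive approximation of a BB tree and its flow relaxations cannot be closed by choosing a better network. With affine right-hand sides, polynomial size, and a bounded number of side constraints, networks can lose almost the whole dual bound. Under the same restrictions, the worst-case ratio of TU systems on the optimal face is that of an ellipsoid, up to polylogarithmic factors.

We do not know whether the almost total loss of Theorem~\ref{thm:network} extends to all TU approximations. Its proof uses the fact that a segment of a cycle has two ends, which has no direct counterpart for cuts. It would also be interesting to treat relaxations that are separated by submodular minimization or by minimum odd cuts.

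\appendix
\section{Proof of Lemma~\ref{lem:generators}}
\label{app:proof}

This appendix first treats graphs, then represents Seymour's decomposition over the reals, and finally combines the parts by a balanced recursion.

All norms are weighted $\ell_1$-norms with positive weights. A set $\mathcal G\subseteq Y$ \emph{generates $Y$ modulo a subspace~$Z$ with loss~$q$} if every $y\in Y$ lies in $\sum_g\lambda_gg+Z$ for some~$\lambda$ with $\sum_g|\lambda_g|\norm g\le q\norm y$. We omit~$Z$ when it is zero. By Auerbach's lemma~\cite{Woj}, a space of dimension~$d$ is generated by $d$ vectors with loss~$d$.

The \emph{matroid} of a subspace $Y\subseteq\R^E$ has as circuits the minimal supports of its nonzero vectors. Two real subspaces with the same binary matroid differ by a scaling of the coordinates~\cite[Section~6.6]{Oxley}. Such a scaling only changes the weights. We call a matroid \emph{basic} if it is graphic, cographic, or of rank at most five. This class is closed under deletion.

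\begin{lemma}
\label{lem:basic}
If the matroid of $Y\subseteq\R^E$ is basic, then $Y$ is generated by $|E|$ vectors with loss $O(\log(|E|+2))$.
\end{lemma}

\begin{proof}
It suffices to find a projection~$\Pi$ of~$\R^E$ onto~$Y$ with this norm, since $y=\sum_ey_e\Pi\one_e$ for $y\in Y$. If the rank is at most five, then so is the codimension of~$Y$, and the Kadec--Snobar theorem applies. Otherwise, after scaling, $Y$ is $\ker\partial$ or $\im\partial^\top$ for a digraph. By Theorem~\ref{thm:routing}, we may take $\mathrm{id}-\Psi'\partial$ in the first case and $(\Psi\partial)^\top$ in the second.
\end{proof}

An \emph{interface} of a subspace is a set~$S$ of coordinates that is empty, a single element that is not a loop, or a three-element circuit such that $\one_S$ belongs to the subspace. The \emph{class} of a vector on~$S$ is its residue modulo~$\one_S$ in the last case, and the vector itself otherwise. Suppose that the coordinate sets of two subspaces meet in a common interface~$S$. Their \emph{sum} is obtained by joining the pairs of vectors that agree on~$S$ and dropping the coordinates in~$S$. Over $\mathrm{GF}(2)$, this is the usual sum of binary matroids.

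\begin{lemma}
\label{lem:sum}
Consider real subspaces whose matroids are binary.
\begin{enumerate}[label=(\roman*)]
\item Let $X$ be disjoint from an interface~$S$. The space $\Sigma(X)$ of the classes on~$S$ of the vectors supported on $X\cup S$ is spanned by the classes of the vectors~$\one_s$, $s\in S\cap\cl(X)$.
\item The matroid of a sum is the binary sum of the two matroids. Interfaces that are disjoint from~$S$ remain interfaces of the sum.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Statement (i).} Write the subspace as the kernel of a matrix. Then $\Sigma(X)$ is identified with the intersection of the column spans of~$X$ and~$S$, whose dimension depends only on the matroid. The claim is clear for $|S|\le1$. For $|S|=3$, the span of~$S$ in a binary representation has exactly three nonzero vectors, namely the elements of~$S$. The dimension is thus $0$, $1$, or~$2$ when $\cl(X)$ contains $0$, $1$, or~$3$ of them, and no other case occurs.

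\emph{Statement (ii).} Let $X_1$ and~$X_2$ lie on the two sides. Over either field, the vectors of the sum supported on $X_1\cup X_2$ form a space whose dimension is the sum of the nullities of $X_1$ and~$X_2$ and of $\dim(\Sigma(X_1)\cap\Sigma(X_2))$. By~(i), this number is the same over~$\R$ and over $\mathrm{GF}(2)$. Since $\Sigma(\emptyset)=0$, the vectors of the sum supported on one side are exactly the vectors of that summand that vanish on~$S$. This gives the last claim.
\end{proof}

We use Seymour's theorem~\cite{Seymour} in the form of Dinitz and Kortsarz~\cite{DK}; see also~\cite{FGLS}. For a regular matroid on at most $m$ elements, there is a tree~$\cT$ of regular basic matroids on ground sets~$E_t$, of total size~$m^{O(1)}$, with the following properties. Nonadjacent ground sets are disjoint. Adjacent ones share nothing, one element that is a loop of neither matroid, or a three-element circuit of both. The given matroid results from taking binary sums along all edges, in any order.

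Let $Y\subseteq\R^E$ be the space of Lemma~\ref{lem:generators}, whose matroid is regular. We represent each matroid of~$\cT$ by a real subspace~$Y_t$. The shared sets of a node are pairwise disjoint, so we can scale~$Y_t$ to make them interfaces. By Lemma~\ref{lem:sum} and a final scaling, $Y$ consists of the restrictions to~$E$ of the vectors~$\hat y$ on $\bigcup_tE_t$ with $\hat y|_{E_t}\in Y_t$ for all~$t$.

For a subtree~$P$, let $E_P=E\cap\bigcup_{t\in P}E_t$, and let $Y_P$ be the space of the vectors of~$Y$ supported on~$E_P$. We write $y|_P$ for the restriction of~$y$ to~$E_P$, extended by zero.

\begin{lemma}
\label{lem:star}
Let $Q$ consist of a node~$t$ and of some components of $\cT-t$. Then $Y_Q$ is generated by at most $|E_t|$ vectors with loss $O(\log m)$, modulo the sum of the spaces~$Y_H$ of these components~$H$.
\end{lemma}

\begin{proof}
For a component~$H$ of $\cT-t$ that meets~$E_t$ in the interface~$S$, let $Y^H\subseteq\R^{E_H\cup S}$ be the sum of the spaces of its nodes. We call $s\in S$ \emph{usable} if $H\subseteq Q$ and some vector of~$Y^H$ equals~$\one_s$ on~$S$. Among these vectors, we choose one whose part~$z_s$ on~$E_H$ has minimum norm. We give $s$ the weight~$\norm{z_s}$, which is positive because $s$ is not a loop. Let $Y'_t$ consist of the vectors of~$Y_t$ that vanish on all unusable interface elements. Replacing each~$\one_s$ by~$z_s$ defines a linear map $\Phi:Y'_t\to Y_Q$ of norm at most one.

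Let $y\in Y_Q$, with extension~$\hat y$. If $H\not\subseteq Q$, then $y|_H=0$, so $\hat y|_S$ has class zero. If $H\subseteq Q$, we write $\hat y|_{E_H\cup S}$ as a sum of vectors of minimal support in~$Y^H$ that agree with it in sign. Let $c$ be one of them, and let $X$ be its support in~$E_H$. We claim that the class of~$c|_S$ is zero or that of~$\lambda\one_s$ for some $s\in S$ and $\lambda\ne0$. If $\dim\Sigma(X)\le1$, this follows from Lemma~\ref{lem:sum}(i). Otherwise $S\subseteq\cl(X)$, and by minimality the support of~$c$ contains at most one element of~$S$. When the class is not zero, $s$ is usable and $|\lambda|\norm{z_s}\le\norm{c|_{E_H}}$. Summing over~$c$, we find a vector~$\sigma$ in the class of~$\hat y|_S$, supported on usable elements, with $\norm\sigma\le\norm{y|_H}$.

In $\hat y|_{E_t}$, we replace the values on each interface by the corresponding~$\sigma$, or by zero if $H\not\subseteq Q$. This gives $y'\in Y'_t$ with $\norm{y'}\le\norm y$ and $y-\Phi y'\in\sum_{H\subseteq Q}Y_H$. It remains to apply Lemma~\ref{lem:basic} to~$Y'_t$ and to map its generators by~$\Phi$.
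\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generators}]
\emph{Step 1: pieces.} We define subtrees called \emph{pieces}, starting with~$\cT$. Each piece~$P$ has at most two \emph{boundary edges}, that is, edges of~$\cT$ that leave it. We choose a center $t\in P$, and the components of $P-t$ are the children of~$P$. If $P$ has at most one boundary edge, then $t$ is a centroid of~$P$. Otherwise, $t$ is the node closest to a centroid on the path in~$P$ that joins the two boundary edges. In both cases, every child has at most two boundary edges. In the second case, every child has only one boundary edge or at most $|P|/2$ nodes. The size therefore halves every two levels, and there are $O(\log m)$ levels.

For a subtree~$P$ with at most two boundary edges, let $\bar Y_P=\{y|_P:y\in Y\}$. If $\hat y$ vanishes on the interfaces of these edges, then $y|_P\in Y_P$. Hence $Y_P$ has codimension at most six in~$\bar Y_P$. We fix a projection $\Pi_P:\bar Y_P\to Y_P$ of norm at most four.

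\emph{Step 2: one piece.} Let $P$ be a piece with center~$t$. Let $Q$ consist of~$t$ and the children with one boundary edge, which are components of $\cT-t$. The subtree~$Q$ and the at most two other children partition~$P$, and each of them has at most two boundary edges. Every $u\in\bar Y_P$ is the sum of the vectors $\Pi_{P'}(u|_{P'})$ over these subtrees~$P'$ and of a remainder. The remainder has norm at most~$5\norm u$, and it lies in a fixed subspace of~$\bar Y_P$ of dimension at most~$18$. We apply Auerbach's lemma to the remainder and Lemma~\ref{lem:star} to $\Pi_Q(u|_Q)$. It follows that a set~$\mathcal G_P$ of at most $|E_t|+18$ vectors generates~$\bar Y_P$ with loss $O(\log m)$, modulo the sum of the spaces~$Y_{P'}$ of all children~$P'$.

\emph{Step 3: all pieces.} We define $\Lambda_P:\bar Y_P\to Y$ by
\[
\Lambda_Pu=\Pi_Pu-\sum_{P'\text{ child of }P}\Pi_{P'}(u|_{P'}).
\]
This map has norm at most eight and vanishes on the space~$Y_{P'}$ of every child. By Step~2, $\Lambda_Pu$ is thus a combination of the vectors of $\Lambda_P\mathcal G_P$ whose terms have total norm $O(\log m)\norm u$. Since $\Pi_{\cT}$ is the identity, the sum over all pieces telescopes:
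\[
y=\sum_P\Lambda_P(y|_P),\qquad y\in Y.
\]
The pieces of one level are disjoint, so that $\sum_P\norm{y|_P}\le O(\log m)\norm y$. Hence $\mathcal G=\bigcup_P\Lambda_P\mathcal G_P$ generates~$Y$ with loss $O(\log^2m)$. Each node of~$\cT$ is the center of exactly one piece, so $|\mathcal G|=m^{O(1)}$.
\end{proof}

\end{document}
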